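# Meek's Conjecture and Greedy Search With Deterministic Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend Chickering's theorem, formerly the Meek Conjecture, to Bayesian networks in which some variables are functions of their parents. We show that one such network $\mathcal H$ is an independence map of another network $\mathcal G$ if and only if $\mathcal G$ can be turned into $\mathcal H$ by four local operations: adding an edge, reversing a covered edge, deleting a redundant edge, and making a deterministic node random. It follows that a two-phase greedy search identifies the generative model, in the large-sample limit, for a class of distributions strictly larger than the DAG-perfect ones. Without deterministic nodes, our theorem gives Chickering's, with a slightly sharper form of his bound of $r+2m$ operations, where $r$ edges are misoriented and $m$ are missing. Finally, we show that finding a shortest sequence is NP-hard and that, under the Unique Games Conjecture, the approximation factor of two implied by this bound is optimal.

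## 1. Introduction

Greedy search for Bayesian-network structure owes its large-sample guarantee to a fact about graphs that was conjectured by Meek (1997) and proved by Chickering (2002). If a DAG $\mathcal H$ is an independence map of a DAG $\mathcal G$, then edge additions and covered edge reversals lead from $\mathcal G$ to $\mathcal H$. Read backwards, this sequence offers an improving move from every model that contains the true one strictly. The theorem has since been extended to chain graphs (Peña, 2011b) and refined so that fewer deletions, or deletions of lower order, need to be scored (Chickering and Meek, 2015; Chickering, 2020).

None of these results applies to networks with deterministic nodes, although such nodes have long been part of the formalism (Shachter, 1988; Geiger, Verma and Pearl, 1990). The two operations are in fact insufficient there. Suppose that $U$ is a function of $A$ and $B$, and that $U$ is the only parent of $Z$. Then we can replace $U$ by $A$ and $B$ as the parents of $Z$ and obtain an independence map. This map has lost an adjacency, which no addition or reversal can achieve.

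In this paper we prove the conjecture for networks with deterministic nodes, using two further operations. The operations are the elementary steps of arc reversal and deterministic propagation (Shachter, 1988, 1990), which were known to be valid and to suffice for answering a single independence query. What is new, to our knowledge, is that a single sequence of them reaches any given independence map. Our algorithm moves nodes through a specially chosen topological order, an idea developed for ordinary DAGs by Matzkevich and Abramson (1993a) and Peña (2011a). We prove it correct by an invariant that handles determinism and also gives a short proof of the original theorem.

The result yields a graphical test for equivalence and an asymptotically optimal greedy search. By comparison, the method of Li et al. (2024), which treats deterministic relations under different assumptions, supplements greedy search with an exact search.

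We also ask whether much shorter sequences can be found efficiently when they exist. Matzkevich and Abramson (1993b) showed that it is NP-hard to minimize the arc reversals that make the union of two DAGs acyclic. In their problem the final graph is free. We show that hardness persists when the final graph is a given independence map, and we determine the approximation threshold under the Unique Games Conjecture.

Section 2 fixes notation and recalls earlier results. Section 3 states the main theorem and the algorithm behind it. Section 4 treats greedy search, and Section 5 treats shortest sequences. Section 6 concludes, and the two longer proofs appear in the appendices.

## 2. Background and Notation

Capital letters denote nodes, bold letters denote sets, and calligraphic letters denote graphs. Graphs that we compare have the same $n$ nodes. The parents of $Y$ in $\mathcal G$ are $\mathbf{Pa}^{\mathcal G}_Y$, and the *family* of $Y$ is $\mathbf{Fa}^{\mathcal G}_Y=\mathbf{Pa}^{\mathcal G}_Y\cup\{Y\}$. A node is not its own ancestor.

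### 2.1 Ordinary DAG Models

Paths may repeat nodes and may consist of a single node. A path is $\mathbf S$*-active* if its colliders are in $\mathbf S$ and the nodes at all other positions, including the endpoints, are outside $\mathbf S$. Two nodes are *d-connected* given $\mathbf S$ if such a path joins them, and *d-separated* otherwise.

A set is *ancestral* if it contains the parents of its members. Its *moral graph* joins any two nodes that lie together in the family of a member. For disjoint sets, $\mathbf S$ d-separates $\mathbf X$ from $\mathbf Y$ if and only if it separates them in the moral graph of the smallest ancestral set containing all three. In that case $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf S$ in every distribution that factors according to the DAG (Lauritzen, Dawid, Larsen and Leimer, 1990).

An edge $X\to Y$ is *covered* if $\mathbf{Pa}_Y=\mathbf{Fa}_X$. For a pair $\mathcal G,\mathcal H$, let $r$ count the edges of $\mathcal H$ that $\mathcal G$ orients oppositely. Let $m$ count the *missing* edges, which are the edges of $\mathcal H$ whose endpoints are not adjacent in $\mathcal G$.

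**Theorem 1 (Chickering, 2002)** *If every d-separation of $\mathcal H$ holds in $\mathcal G$, then at most $r+2m$ edge additions and covered edge reversals turn $\mathcal G$ into $\mathcal H$, passing only through DAGs.*

**Theorem 2 (Verma and Pearl, 1991; Chickering, 1995)** *Two DAGs have the same skeleton and v-structures if and only if covered edge reversals lead from one to the other. Only edges on which the two DAGs disagree need to be reversed.*

### 2.2 Deterministic Nodes and Independence Maps

A *marked DAG* is a DAG in which each node is either *random* or *deterministic*. An ordinary DAG is one in which all nodes are random. The *model* $M(\mathcal G)$ consists of the distributions, over arbitrary finite state spaces, that are products of conditional distributions $p(y\mid\mathbf{pa}_Y)$, where the factors of deterministic nodes take only the values zero and one. We say that $\mathcal G$ *contains* these distributions.

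The *closure* $\mathrm{cl}_{\mathcal G}(\mathbf S)$ is the smallest superset of $\mathbf S$ that includes a deterministic node whenever it includes all of that node's parents. Each node of $\mathrm{cl}_{\mathcal G}(\mathbf S)\setminus\mathbf S$ is thus deterministic and has its parents in the closure.

**Definition 3** *Nodes $X$ and $Y$, possibly equal, are* connected *given $\mathbf S$ in $\mathcal G$ if a $\mathrm{cl}_{\mathcal G}(\mathbf S)$-active path joins them. Otherwise they are* separated.

In particular, $X$ is separated from itself exactly when $X\in\mathrm{cl}_{\mathcal G}(\mathbf S)$. Correspondingly, a variable is independent of itself given $\mathbf S$ exactly when it is a function of $\mathbf S$. The next result is due to Geiger et al. (1990). We prove it in the form that we use.

**Proposition 4** *$X$ and $Y$ are separated given $\mathbf S$ in $\mathcal G$ if and only if they are independent given $\mathbf S$ in every member of $M(\mathcal G)$.*

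**Proof:** Let $\mathbf C=\mathrm{cl}_{\mathcal G}(\mathbf S)$. In any member of the model, $\mathbf C$ is a function of $\mathbf S$. Conditioning on the two sets is therefore the same, and separation implies independence.

Conversely, take a $\mathbf C$-active path from $X$ to $Y$. Each collider has a parent outside $\mathbf C$ and hence lies in $\mathbf S$. Removing the colliders leaves pieces $\pi_0,\dots,\pi_s$ that avoid $\mathbf C$, each directed away from one top node. A deterministic node outside $\mathbf C$ has a parent outside $\mathbf C$. Hence the top of $\pi_i$ is random or is reached from a random node by a directed path avoiding $\mathbf C$.

Let that random node generate an independent fair bit $b_i$, and copy the bit down the directed path and through $\pi_i$. Let the collider between $\pi_{i-1}$ and $\pi_i$ hold $b_{i-1}\oplus b_i$. The value of a node is the tuple of everything it holds. This defines a member of $M(\mathcal G)$ in which $\mathbf S$ reveals exactly the sums. Given them, $b_0$ is uniform and determines $b_s$. Because $X$ holds $b_0$ and $Y$ holds $b_s$, the two are dependent. □

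We call $\mathcal H$ an *independence map* of $\mathcal G$, written $\mathcal G\le\mathcal H$, if every separation of $\mathcal H$ holds in $\mathcal G$. For ordinary DAGs this is the usual relation. Two graphs are *equivalent* if each is an independence map of the other. By Proposition 4, $M(\mathcal G)\subseteq M(\mathcal H)$ implies $\mathcal G\le\mathcal H$.

## 3. Meek's Conjecture With Deterministic Nodes

We first define the operations, and then state the theorem and its algorithm. The proof of correctness is deferred to Appendix A.

**Definition 5** *An* operation *on a marked DAG is one of the following:*

1. Addition *of an edge that creates no cycle.*
2. Reversal *of a covered edge between two random nodes.*
3. Deletion *of a* redundant *edge, that is, an edge $X\to Y$ for which $X$ is deterministic and $\mathbf{Pa}_X\subseteq\mathbf{Pa}_Y$.*
4. Relaxation *of a deterministic node, which makes it random.*

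**Lemma 6** *No operation removes a distribution from the model. Reversals and deletions leave the model unchanged.*

**Proof:** Additions and relaxations only weaken the restrictions on one factor. A reversal rewrites $p(x\mid\mathbf{pa}_X)\,p(y\mid x,\mathbf{pa}_X)$ by Bayes' rule, and another reversal undoes it. For a deletion, substitute the function defining $X$ into the factor of $Y$. An addition undoes it. □

Let $d$ be the number of deterministic nodes of $\mathcal G$. Let $m^*\le m$ be the number of missing edges $Z\to X$ of $\mathcal H$ for which $\mathbf{Pa}^{\mathcal G}_Z\not\subseteq\mathbf{Pa}^{\mathcal H}_Z$. Our main result is the following.

**Theorem 7** *Let $\mathcal G$ and $\mathcal H$ be marked DAGs with $\mathcal G\le\mathcal H$. Then some sequence of operations on $\mathcal G$ has the following properties:*

1. *It ends at $\mathcal H$.*
2. *Every graph $\mathcal K$ along it is a marked DAG with $\mathcal G\le\mathcal K\le\mathcal H$.*
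3. *It has at most $r+m+m^*+3dn$ steps.*

Together with Lemma 6, the theorem shows that three conditions coincide: $\mathcal G\le\mathcal H$, the inclusion $M(\mathcal G)\subseteq M(\mathcal H)$, and the existence of a sequence of operations from $\mathcal G$ to $\mathcal H$.

When $d=0$, no deletion or relaxation is available, and we recover Theorem 1. In this case the nodes $Z$ in the definition of $m^*$ are the heads in $\mathcal G$ of the $r$ misoriented edges, so the length is at most
$$r+m+\min\{m,\ r(n-2)\}.$$
This small sharpening can also be read off Chickering's algorithm. We record it because we use $m^*$ in Appendix B.

---

**Algorithm** TRANSFORM$(\mathcal G,\mathcal H)$

**Input:** Marked DAGs with $\mathcal G\le\mathcal H$.

**Output:** A sequence of operations, applied to a copy $\mathcal K$ of $\mathcal G$.

1. Number the nodes $1,\dots,n$ in a topological order of $\mathcal H$. Let $\mathbf P_j=\mathbf{Pa}^{\mathcal H}_j$ and $\mathbf C_j=\mathrm{cl}_{\mathcal G}(\mathbf P_j)$. Let $\mathbf A_j$ consist of $1,\dots,j$ and their ancestors in $\mathcal G$.
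2. Fix a topological order $\prec$ of $\mathcal G$ in which every $\mathbf A_j$ is an initial segment.
3. **For** $Y=n,\dots,1$, call the nodes $1,\dots,Y$ *open*, and let $Z_1\prec\dots\prec Z_k$ be the open children of $Y$ in $\mathcal K$.
   - **(a) If** $Y$ is deterministic in $\mathcal K$, then for each $t$: make every parent of $Y$ a parent of $Z_t$, and delete $Y\to Z_t$.
   - **(b) If** $Y$ is random in $\mathcal K$, then for $t=1,\dots,k$: relax $Z_t$ if it is deterministic, make every parent of $Y$ a parent of $Z_t$, make every parent of $Z_t$ other than $Y$ a parent of $Y$, and reverse $Y\to Z_t$.
   - **(c)** Let $\mathbf Q$ be the set of ancestors of $Y$ in $\mathcal K$ that lie in $\mathbf C_Y\setminus\mathbf P_Y$. Make every node of $\mathbf P_Y\cup\mathbf Q$ a parent of $Y$. Then delete the edges from $\mathbf Q$ to $Y$ in decreasing $\prec$ order.
   - **(d) If** $Y$ is deterministic in $\mathcal K$ and random in $\mathcal H$, relax $Y$.

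**Figure 1:** The algorithm that constructs the sequence in Theorem 7.

---

The order in Step 2 of Figure 1 exists because the sets $\mathbf A_j$ are nested and ancestral. Each pass through Step 3, which we call *stage* $Y$, first rids $Y$ of its open children and then gives it the parents and type that it has in $\mathcal H$. The danger lies in Step 3(b), where relaxing a child could destroy a functional dependence that a later stage needs. The proof shows that this never happens.

For an example, let $\mathcal G$ be $W\to U\to Y\to Z$. Let $\mathcal H$ have the edges $W\to U$, $W\to Z$, $U\to Y$ and $Z\to Y$, with $U$ the only deterministic node in both graphs. Number the nodes in the order $W,U,Z,Y$. Stage $Y$ adds $U\to Z$ and reverses $Y\to Z$. Stage $Z$ adds $W\to Z$ and deletes $U\to Z$, which has become redundant. Unlike any sequence for ordinary DAGs, this one uses an adjacency that belongs to neither graph.

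Theorem 7 also extends Theorem 2. For any set $\mathbf P$, consider the nodes of $\mathrm{cl}(\mathbf P)$ that are random or have a parent outside $\mathrm{cl}(\mathbf P)$. They belong to every set whose closure is $\mathrm{cl}(\mathbf P)$, and by induction along a topological order they generate that closure. They therefore form the unique smallest such set, which we denote by $\mathbf P^\circ$. The *reduced graph* $\mathcal G^\circ$ replaces each parent set $\mathbf P$ by $\mathbf P^\circ$. It has the same model as $\mathcal G$, because the discarded parents are functions of the retained ones.

**Corollary 8** *Two marked DAGs are equivalent if and only if they have the same deterministic nodes and their reduced graphs agree in skeleton, in v-structures, and in the orientation of every edge incident to a deterministic node.*

**Proof: (If)** Theorem 2 connects the reduced graphs by covered reversals between random nodes, and Lemma 6 applies.

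**(Only if)** All graphs in the sequence of Theorem 7 are equivalent, so they have the same closure operator. A node is deterministic exactly when it lies in the closure of the other nodes, so no relaxation occurs.

Suppose that a step adds or deletes $X\to Y$, and let $\mathbf P$ be the parents of $Y$ in the graph without the edge. There $X$ is a non-descendant of $Y$, so the two are separated given $\mathbf P$. They are then separated in the graph with the edge as well, which requires $X$ or $Y$ to lie in $\mathrm{cl}(\mathbf P)$. In either case $X\in\mathrm{cl}(\mathbf P)$, and the reduced graph does not change.

Suppose that a step reverses $X\to Y$, and let $\mathbf P=\mathbf{Pa}_X$. The node $X$ is random and is not an ancestor of any node of $\mathbf P$, so $(\mathbf P\cup\{X\})^\circ=\mathbf P^\circ\cup\{X\}$. The same holds for $Y$ after the step. Thus the reduced graph undergoes a covered reversal between random nodes, which preserves the stated features. □

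## 4. Optimal Greedy Search Under Determinism

We now apply Theorem 7 to learning, following the two-phase argument of Meek (1997) and Chickering (2002).

**Assumption 1** *The data are $N$ independent samples from some $p\in M(\mathcal G^*)$. Whenever two nodes, possibly equal, are connected given $\mathbf S$ in the marked DAG $\mathcal G^*$, they are dependent given $\mathbf S$ in $p$.*

For an ordinary DAG this is the usual assumption of a perfect map. Every marked DAG has such a distribution: take an independent product of the distributions built in Proposition 4. The assumption does exclude functional dependences that the graph does not imply, as when a parent can be recovered from its deterministic child.

Under Assumption 1, the deletion phase over ordinary DAGs has spurious local maxima. Let $\mathcal G^*$ have the edges $A\to U\leftarrow B$ and $U\to Z$, with $U$ deterministic. The ordinary DAG in which $A$ and $B$ are the parents of both $U$ and $Z$ contains $p$. It is alone in its equivalence class, and no edge can be removed from it without losing $p$. Yet a DAG with three edges contains $p$.

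We therefore search over equivalence classes of marked DAGs, with the score
$$S(\mathcal K)=\ell(\mathcal K)-\kappa(\mathcal K)\log N .$$
Here $\ell(\mathcal K)$ is the maximum log likelihood in $M(\mathcal K)$ on the given state spaces. The penalty $\kappa$ is any fixed function of the class that increases strictly with $\le$. One example is the number of connected triples $(X,Y,\mathbf S)$.

The first phase starts from the empty ordinary DAG, and its neighbors arise by adding one edge to a member of the current class. In the second phase, neighbors arise by removing one edge from a member or by making one node of a member deterministic. Each phase moves to its best neighbor as long as the score improves.

**Theorem 9** *Under Assumption 1, the search returns the class of $\mathcal G^*$ with probability tending to one as $N\to\infty$.*

**Proof:** Let $h(\mathcal K)$ be the sum, over all nodes, of the conditional entropy under $p$ of the node given its parents. This sum is at least the entropy of $p$, with equality exactly when $p$ factors according to $\mathcal K$.

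If some deterministic node of $\mathcal K$ is not a function of its parents under $p$, then eventually $\ell(\mathcal K)=-\infty$. Otherwise $\ell(\mathcal K)/N\to-h(\mathcal K)$. If $\mathcal K$ contains $p$, then $\ell(\mathcal K)$ lies between the log likelihoods of $p$ and of the empirical distribution, whose difference is bounded in probability. There are finitely many graphs, so with probability tending to one all of the following hold:

1. Of two ordinary DAGs with different values of $h$, the one with the smaller value scores higher.
2. A graph that contains $p$ scores higher than one that does not.
3. If non-equivalent graphs $\mathcal K\le\mathcal K'$ both contain $p$, then $\mathcal K$ scores higher.

Suppose that an ordinary DAG does not contain $p$. Then some node $Y$ depends on its non-descendants given its parents. One of these non-descendants, say $X$, is connected to $Y$ in $\mathcal G^*$ given those parents, since otherwise d-separation given their closure would imply joint independence. By Assumption 1, adding $X\to Y$ lowers $h$. Hence the first phase ends in a class containing $p$, and by item 2 the second phase stays among such classes.

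Let $\mathcal H$ belong to the final class. Its separations hold in $p$, so $\mathcal G^*\le\mathcal H$. If the two graphs are not equivalent, take the sequence of Theorem 7, and let the last step that changes the class lead from $\mathcal K$ to $\mathcal K'$. Then $\mathcal K'$ is equivalent to $\mathcal H$, and by Lemma 6 the step is an addition or a relaxation. The class of $\mathcal K$ is therefore a second-phase neighbor that contains $p$. By item 3 it scores higher, a contradiction. □

By Corollary 8, the search recovers the deterministic nodes and orients every edge of the reduced graph that touches them. In the limit, whether a second-phase move improves the score is a local question. Removing $X\to Y$ retains $p$ exactly when $X$ and $Y$ are independent given the other parents of $Y$. Making $Y$ deterministic retains $p$ exactly when $Y$ is a function of its parents. As with ordinary DAGs, a class can have exponentially many neighbors.

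## 5. Shortest Sequences

For ordinary DAGs $\mathcal G\le\mathcal H$, let $L$ be the length of a shortest sequence of additions and covered reversals from $\mathcal G$ to $\mathcal H$. Every sequence has exactly $m$ additions and at least $r$ reversals, so
$$r+m\le L\le r+2m .$$
The algorithms behind Theorems 1 and 7 thus come within a factor of two of the optimum. It turns out to be hard even to tell at which end of this interval $L$ lies.

**Theorem 10** *Computing $L$ is NP-hard. If the Unique Games Conjecture holds, then for every sufficiently small $\varepsilon>0$ it is NP-hard to distinguish pairs with $L\le(1+\varepsilon)(r+m)$ from pairs with $L\ge(1-\varepsilon)(r+2m)$, even when $r\le\varepsilon m$. In particular, approximating $L$ within any constant factor below two is then NP-hard.*

A proof of the Unique Games Conjecture has been announced in a recent preprint (OpenAI, 2026). We keep the conjecture as an explicit hypothesis.

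The proof, given in Appendix B, is a reduction from minimum multicut. Each edge of the multicut instance becomes a large group of missing edges. That group can be added in its final orientation only if a certain collider is temporarily made an ancestor of a conditioning node. The dependences created in this way accumulate, and the independences of $\mathcal H$ forbid them from linking a demand pair.

## 6. Conclusion

We have characterized the independence-map relation, by four local operations, for Bayesian networks with deterministic nodes. The characterization includes Chickering's theorem and extends the optimality of greedy search to generative models with functional dependences. For ordinary DAGs, we showed that under the Unique Games Conjecture no efficient algorithm improves on the factor of two in the length of the sequence, unless P = NP.

It would be useful to have a compact representation of the classes in Corollary 8 on which the search operators can be generated directly. It also remains to be seen what greedy search can guarantee when deterministic relations are invertible, as linear ones are.

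## Appendix A: Proof of Theorem 7

We use the notation of Figure 1. If $j\in\mathbf C_j$, let $\mathbf R_j=\emptyset$. Otherwise, take the moral graph of $\mathbf A_j$ in $\mathcal G$, remove the nodes of $\mathbf C_j$, and let $\mathbf R_j$ be the component of $j$. The sets $\mathbf A_j$, $\mathbf P_j$, $\mathbf C_j$ and $\mathbf R_j$ stay fixed while $\mathcal K$ changes. The hypothesis $\mathcal G\le\mathcal H$ enters only through the following lemma.

**Lemma 11** *The set $\mathbf R_j$ contains no node smaller than $j$. If $j$ is deterministic in $\mathcal H$, then $j\in\mathbf C_j$.*

**Proof:** If $j$ is deterministic in $\mathcal H$, then it is separated from itself given $\mathbf P_j$ in $\mathcal H$, and hence in $\mathcal G$. This is the second claim.

For the first claim we may assume $j\notin\mathbf C_j$. Every $X<j$ is independent of $j$ given $\mathbf P_j$ throughout $M(\mathcal H)$. By Proposition 4 the two nodes are separated in $\mathcal H$, and hence in $\mathcal G$. Thus $\mathbf C_j$ d-separates $j$ from $\{1,\dots,j-1\}\setminus\mathbf C_j$ in $\mathcal G$. The smallest ancestral set containing these three sets includes $\mathbf A_j$, so the moral-graph criterion gives the claim. □

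Call a set $j$*-clean* if it is either disjoint from $\mathbf R_j$ or contained in $\mathbf R_j\cup\mathbf C_j$. A $j$-clean set stays $j$-clean when we remove nodes from it or add nodes of $\mathbf C_j$ to it.

**Lemma 12** *Every step of* TRANSFORM *is an operation, and the final graph is $\mathcal H$.*

**Proof:** We show that the following invariants hold at the start of each stage $Y$, where $Y=0$ denotes termination.

- **(I1)** Every node greater than $Y$ has the parents and type that it has in $\mathcal H$. Every parent of an open node is open and precedes it in $\prec$.
- **(I2)** For $j\le Y$, every open node of $\mathbf C_j\setminus\mathbf P_j$ is deterministic and has all its parents in $\mathbf C_j$.
- **(I3)** For $j\le Y$, the family of every open node of $\mathbf A_j$ is $j$-clean.

For $Y=n$ these follow from the definitions of $\prec$, $\mathbf C_j$ and $\mathbf R_j$, respectively. Assume that they hold at the start of stage $Y$, and let $\mathbf{Fa}$ denote families at that time. The stage changes only edges between open nodes, so by (I1) any new cycle would consist of open nodes.

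*Validity of Step 3(a).* The added edges agree with $\prec$ and make $Y\to Z_t$ redundant. The new family of $Z_t$ is
$$(\mathbf{Fa}_Y\cup\mathbf{Fa}_{Z_t})\setminus\{Y\},\tag{1}$$
and the family of $Y$ does not change.

*Validity of Step 3(b).* When $Z_t$ is reached, all parents of $Y$ precede $Z_t$, and its open children are $Z_t,\dots,Z_k$. Moving $Y$ to the position just before $Z_t$ in $\prec$ therefore gives a topological order of the open nodes. All the added edges agree with this order, and they make $Y\to Z_t$ a covered edge between random nodes. After the reversal, all parents of $Y$ precede the next child, and the family of $Z_t$ is
$$(\mathbf{Fa}_Y\cup\mathbf{Fa}_{Z_1}\cup\dots\cup\mathbf{Fa}_{Z_t})\setminus\{Y\}.\tag{2}$$
At the end, the family of $Y$ is $\mathbf{Fa}_Y\cup\mathbf{Fa}_{Z_1}\cup\dots\cup\mathbf{Fa}_{Z_k}$.

In both cases, $Y$ is left without open children, and the edges among the other open nodes agree with $\prec$.

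*Preservation of (I2).* Fix $j\le Y$. Since $Y\notin\mathbf P_j$, invariant (I2) gives the following:
$$\text{if } Y\in\mathbf C_j,\text{ then } Y \text{ is deterministic and } \mathbf{Fa}_Y\subseteq\mathbf C_j.\tag{3}$$
Apart from $Y$, only the nodes $Z_t$ have changed. If $Z_t\in\mathbf C_j\setminus\mathbf P_j$, then its parent $Y$ lies in $\mathbf C_j$. By (3), Step 3(a) was used. So $Z_t$ was not relaxed, and by (1) its parents are still in $\mathbf C_j$.

*Preservation of (I3).* Let $Z_t\in\mathbf A_j$. Because $\mathbf A_j$ is an initial segment of $\prec$, all the families united in (1) or (2) belong to nodes of $\mathbf A_j$. They are therefore $j$-clean, and each of them contains $Y$. There are three cases.

- If $Y\in\mathbf R_j$, all of them lie in $\mathbf R_j\cup\mathbf C_j$.
- If $Y\notin\mathbf R_j\cup\mathbf C_j$, all of them are disjoint from $\mathbf R_j$.
- If $Y\in\mathbf C_j$, then by (3) formula (1) applies, and the family of $Z_t$ gains only nodes of $\mathbf C_j$.

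In every case the new family is $j$-clean.

*Validity of Step 3(c).* We first show that the parents of $Y$ now lie in $\mathbf C_Y$. If $Y\in\mathbf C_Y$, this follows from (3). Otherwise $Y\in\mathbf R_Y$, and by Lemma 11 no other open node is in $\mathbf R_Y$. All open nodes are in $\mathbf A_Y$. So (I3), as it held at the start of the stage, places $\mathbf{Fa}_Y$ and every $\mathbf{Fa}_{Z_t}$ inside $\mathbf C_Y\cup\{Y\}$, as required.

The additions in Step 3(c) create no cycle, because $Y$ has no open children. After them, the parent set of $Y$ is exactly $\mathbf P_Y\cup\mathbf Q$. By (I2), preserved above for $j=Y$, each $X\in\mathbf Q$ is deterministic with parents in $\mathbf C_Y$. Those parents were ancestors of $Y$ when $\mathbf Q$ was defined, so they lie in $\mathbf P_Y\cup\mathbf Q$. They precede $X$ in $\prec$, so they are still parents of $Y$ when $X\to Y$ is deleted. Each deleted edge is thus redundant, and $Y$ ends with the parents $\mathbf P_Y$.

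*The type of $Y$.* If $Y$ is deterministic in $\mathcal H$, then it is deterministic in $\mathcal K$ by Lemma 11 and (3). Otherwise Step 3(d) leaves it random.

Steps 3(c) and 3(d) change only the parents and type of $Y$. All three invariants therefore hold for $Y-1$. At termination, (I1) says that $\mathcal K=\mathcal H$. □

**Proof of Theorem 7:** Property 1 is Lemma 12. Property 2 follows because, by Lemma 6, the models along the sequence are nested. It remains to count the steps.

Consider a pair $X<Y$. Before stage $Y$ it can undergo only an addition, and after stage $Y$ it is not touched. If $Y\to X$ is absent at the start of that stage, the pair undergoes at most one addition and one deletion in total. If $Y\to X$ is present, there are two possibilities:

- The edge is reversed in Step 3(b), and perhaps deleted in Step 3(c).
- The edge is deleted in Step 3(a), and $X\to Y$ is perhaps added in Step 3(c). Here all ancestors of $Y$ precede $Y\prec X$ when $\mathbf Q$ is defined, so $X\notin\mathbf Q$ and no second deletion occurs.

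Each pair thus accounts for at most three operations. The pairs that contain a deterministic node of $\mathcal G$, together with the relaxations, account for at most $3d(n-1)+d\le3dn$.

An edge between two random nodes of $\mathcal G$ is never deleted. Such pairs account for at most $m$ additions, and each is reversed at most once, into its orientation in $\mathcal H$. At most $r$ of these reversals concern edges of $\mathcal G$.

Every other reversal produces a missing edge $Z\to Y$, where $Z$ had a parent greater than itself just beforehand. A node acquires a greater parent only while it serves as one of the children $Z_t$, that is, when it already has a greater parent. Hence $Z$ has a greater parent in $\mathcal G$, and $\mathbf{Pa}^{\mathcal G}_Z\not\subseteq\mathbf{Pa}^{\mathcal H}_Z$. There are at most $m^*$ such reversals. □

## Appendix B: Proof of Theorem 10

All DAGs in this appendix are ordinary. A *multicut* instance consists of an undirected multigraph $(\mathbf U,\mathbf E)$ and a set of *demand pairs* of distinct vertices. Let $\mu$ be the least number of edges whose removal disconnects every demand pair. Computing $\mu$ is NP-hard (Dahlhaus et al., 1994).

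### B.1 The Construction

Let $\nu=|\mathbf U|+|\mathbf E|$, and let $k$ be a positive integer. The *light* nodes are a node $W_e$ for each $e\in\mathbf E$, and two nodes $T_u$ and $u$ for each $u\in\mathbf U$. Each edge $e$ also has a *block*, which consists of a node $Y_e$, a set $\mathbf A_e$ of $k^2$ nodes, and sets $\mathbf B_e$ and $\mathbf C_e$ of $k$ nodes each.

Order the nodes as follows: all $W_e$, then all $T_u$, then all $u$, and then the blocks one at a time, each in the order $\mathbf C_e,\mathbf A_e,\mathbf B_e,Y_e$. The DAG $\mathcal H$ has an edge from every node to every later node, except

- between $T_u$ and $T_v$ for a demand pair $u,v$;
- between different blocks;
- between $\mathbf A_e$ and $Y_e$.

The DAG $\mathcal G$ has the edges $u\to T_u$ and, for each $e=uv$,

- all edges from $u$, $v$ and $Y_e$ to $\mathbf C_e$;
- all edges from $Y_e$ and $\mathbf B_e$ to $W_e$;
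- all edges of $\mathcal H$ within $\mathbf A_e\cup\mathbf B_e$.

There are $O(\nu^2k^2)$ edges of $\mathcal H$ with a light endpoint. Within a block, the missing edges are the $k^3$ edges from $\mathbf C_e$ to $\mathbf A_e$ and $O(k^2)$ others. Hence
$$r=O(\nu k),\qquad |\mathbf E|k^3\le m\le|\mathbf E|k^3+O(\nu^2k^2).\tag{4}$$

**Lemma 13** *We have $\mathcal G\le\mathcal H$ and $L\le m+\mu k^3+O(\nu^2k^2)$.*

**Proof:** Let $\mathbf F\subseteq\mathbf E$ connect no demand pair. For each $e=uv$ in $\mathbf F$, reverse the edges from $Y_e$ to $\mathbf C_e$ in order, and then reverse $Y_e\to W_e$, each time first adding the edges needed to cover it. Call the result $\mathcal G_{\mathbf F}$. For such an $e$:

- a node of $\mathbf C_e$ now has as parents $u$, $v$ and the earlier nodes of $\mathbf C_e$;
- $W_e$ has the parents $\{u,v\}\cup\mathbf C_e\cup\mathbf B_e$;
- $Y_e$ has these same parents and $W_e$.

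To prove $\mathcal G_{\mathbf F}\le\mathcal H$, it suffices to check that in $\mathcal G_{\mathbf F}$ the $\mathcal H$-parents of each node d-separate it from its other predecessors, since then $M(\mathcal G_{\mathbf F})\subseteq M(\mathcal H)$. We use moral graphs. There is nothing to check for $W_e$ or $u$.

All moral neighbors of $Y_e$ are among its $\mathcal H$-parents. For any other block node, the $\mathcal H$-parents include all light nodes, and these separate the blocks because no family meets two blocks. For $T_v$, consider the smallest ancestral set containing all the nodes $W_e$ and $T_u$. It meets $\mathbf C_e$ only if $e\in\mathbf F$. Its moral graph therefore connects $T_u$ to $T_v$ only if $\mathbf F$ connects $u$ to $v$, which is never so for a demand pair. This proves $\mathcal G_{\mathbf F}\le\mathcal H$, and taking $\mathbf F=\emptyset$ gives $\mathcal G\le\mathcal H$.

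Now let $\mathbf F$ be the complement of a minimum multicut. Reaching $\mathcal G_{\mathbf F}$ takes $O(\nu k)$ reversals. By Theorem 7, the number of further reversals needed is at most the number of edges of $\mathcal H$ whose tail $Z$ satisfies $\mathbf{Pa}^{\mathcal G_{\mathbf F}}_Z\not\subseteq\mathbf{Pa}^{\mathcal H}_Z$. Such a node is light or lies in $\mathbf C_e$ for some $e\notin\mathbf F$. There are at most $\mu k^3+O(\nu^2k^2)$ such edges, and the whole sequence has $m$ additions. □

### B.2 The Lower Bound

The next lemma shows that colliders opened at different times act as if they had been opened together.

**Lemma 14** *Let $\mathcal K_0\le\dots\le\mathcal K_t$ be DAGs, and let $Z_0,\dots,Z_s$ be nodes outside $\mathbf S$. Suppose that consecutive nodes $Z_{i-1},Z_i$ are d-connected given $\mathbf S$ in $\mathcal K_0$. Suppose also that each $Z_i$ with $0<i<s$ has a descendant in $\mathbf S$ in some $\mathcal K_{t_i}$. Then $Z_0$ and $Z_s$ are d-connected given $\mathbf S$ in $\mathcal K_t$.*

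**Proof:** We use induction on $s$. A d-connection persists along the sequence, which settles $s=1$. For $s>1$, choose $i$ with $t_i$ largest. By induction, applied to the sequence ending at $\mathcal K_{t_i}$, that DAG has active paths from $Z_0$ to $Z_i$ and from $Z_i$ to $Z_s$. Concatenate them. If the junction is a collider, insert there a shortest directed path from $Z_i$ to $\mathbf S$, traversed down and back. The result is active, and the d-connection persists to $\mathcal K_t$. □

**Lemma 15** *We have $L\ge m+\mu k^3$.*

**Proof:** Fix any sequence from $\mathcal G$ to $\mathcal H$. Call $e$ *cheap* if fewer than $k^3$ reversals concern edges between $\mathbf A_e$ and $\mathbf B_e\cup\mathbf C_e$. It suffices to show that the cheap edges connect no demand pair, for then at least $\mu$ edges are not cheap.

Let $e$ be cheap, and write $Y=Y_e$ and $W=W_e$. Some $A\in\mathbf A_e$ takes part in fewer than $k$ of those reversals. Hence there are $B\in\mathbf B_e$ and $C\in\mathbf C_e$ whose edges with $A$ are never reversed. Thus $A\to B$ is always present and $A\to C$ is never present. Nor is $A\to Y$ ever present, because these nodes are not adjacent in $\mathcal H$.

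An edge between $B$ and a node other than $A$ can be covered only if $A$ is a parent of that node. So the edges between $B$ and $C$ and between $B$ and $Y$ are never reversed. They can appear only as in $\mathcal H$, namely as $C\to B$ and $B\to Y$.

Let $\mathcal K$ be the DAG just before the first reversal of $Y\to W$. It still contains $B\to W$, because reversing that edge earlier would have required $Y\to B$. Since $Y\to W$ is covered, $B\to Y$ is present in $\mathcal K$ and in all later DAGs. If $\mathcal K$ contained $Y\to C$, that edge would have to be reversed later, which would require $B\to C$. Therefore $\mathcal K$ contains $C\to Y\to W$.

Now suppose that cheap edges $e_1,\dots,e_s$ form a path between a demand pair $u,v$, and let $C_1,\dots,C_s$ be the nodes just found for them. Let $\mathbf S$ be the set of $\mathcal H$-parents of the later of $T_u$ and $T_v$. This set contains every $W_e$. It contains no vertex of $\mathbf U$, no block node, and neither $T_u$ nor $T_v$.

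Consecutive nodes in the list $T_u,C_1,\dots,C_s,T_v$ have a common parent from $\mathbf U$ in $\mathcal G$, and each $C_i$ has a descendant in $\mathbf S$ at some time. By Lemma 14, $T_u$ and $T_v$ are d-connected given $\mathbf S$ in $\mathcal H$. This is impossible, because the parents of a node d-separate it from its other predecessors. □

### B.3 Completing the Reduction

Fix $0<\delta<1$, and take $k=c\nu^2$ for a sufficiently large constant $c$. The construction has polynomial size. By (4) and Lemmas 13 and 15,
$$|\mathbf E|+\mu\le L/k^3\le|\mathbf E|+\mu+\delta,\qquad |\mathbf E|\le m/k^3\le(r+m)/k^3\le|\mathbf E|+\delta.\tag{5}$$
Thus $L$ determines $\mu$, and computing $L$ is NP-hard.

For the second claim we use the following theorem of Khot, Kindler, Mossel and O'Donnell (2007). Under the Unique Games Conjecture, for every $\delta>0$ there is a $q$ for which the following problem is NP-hard: given a list of equations $x_i-x_j=b\pmod q$, decide whether at least a fraction $1-\delta$ or at most a fraction $\delta$ of them can be satisfied.

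We pass to multicut by the reduction of Steurer and Vishnoi (2009), which we include for completeness. The vertices are the pairs $(i,a)$ with $a\in\mathbb Z_q$. Each equation contributes the $q$ edges that join $(i,a+b)$ to $(j,a)$. Any two vertices with the same first coordinate form a demand pair.

Suppose that $x$ satisfies a fraction $1-\delta$ of the equations. Color $(i,a)$ by $a-x_i$, and remove the edges whose ends differ in color. This is a multicut, and only violated equations lose edges. Hence $\mu\le\delta|\mathbf E|$.

Conversely, suppose that a multicut retains a fraction $\beta$ of the edges. Each remaining component has at most one vertex for each variable. Order the components at random, and read $x_i$ from the first component that has a vertex for $i$. If an equation retains $g$ edges, these lie in $g$ distinct components, among the at most $2q$ components that meet its two variables. The equation is then satisfied with probability at least $g/(2q)$, so some assignment satisfies a fraction $\beta/2$ of the equations. If at most a fraction $\delta$ can be satisfied, it follows that $\mu\ge(1-2\delta)|\mathbf E|$.

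By (5), and since $|\mathbf E|\ge1$, the two cases give $L\le(1+2\delta)|\mathbf E|k^3$ and $L\ge(2-2\delta)|\mathbf E|k^3$, respectively. In both cases $r\le\delta m$ and $r+2m\le(2+2\delta)|\mathbf E|k^3$. Taking $\delta=\varepsilon/2$ proves Theorem 10. □
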